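\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\pars}{\mathfrak{d}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Accumulation of Adam at the exact minimizer for\\
non-vanishing learning rates and mini-batch size one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stochastic gradient descent (SGD) method whose learning rates stay away from
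zero receives fresh noise in every step, and one expects its mean error to stay
away from zero too. For the Adam optimizer, Dereich, Graeber, and Jentzen
confirmed this: no subsequence of the iterates converges in mean. Their theorem
requires mini-batches of at least two samples.

We show that this requirement cannot be removed. For all damping parameters
$\alpha,\beta\in(0,1)$ and every constant learning rate we construct a problem
with strongly convex losses, Lipschitz gradients, and gradient variance bounded
away from zero, on which standard Adam with mini-batch size one is
\emph{exactly equal to the minimizer at every $p$-th step, for every realization
of the data}. Without convexity, one dimension and two data points suffice.
We also prove a complementary lower bound: for one-dimensional convex problems
and $\alpha\le\beta$ the mean error stays away from zero even for mini-batch
size one.
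\end{abstract}

\tableofcontents

\section{Introduction}

Deep neural networks are commonly trained with the adaptive moment estimation
(Adam) optimizer \cite{KB}, often with learning rates that do not tend to zero.
Dereich, Graeber, and Jentzen \cite{DGJ} proved that, under persistent gradient
noise, Adam then fails to converge. They also proved the stronger property of
\emph{non-accumulation}, which says that no subsequence converges. We begin by
recalling a special case of the latter result.

Let $\pars\in\N$, $\xi\in\R^\pars$, $\alpha\in[0,1)$, $\beta\in(0,1)$, and
$\eps>0$. Let $E$ be a bounded Borel subset of a Euclidean space, let $X_{n,j}$,
$n,j\in\N$, be i.i.d.\ $E$-valued random variables, and let
$\fg=(\fg_1,\dots,\fg_\pars)\colon\R^\pars\times E\to\R^\pars$ be measurable.
Given learning rates $\gamma_n>0$ and mini-batch sizes $J_n\in\N$, the Adam
process is defined by $\Theta_0=\xi$, $\mathbb M_0=\mathbb V_0=0$, and, with all
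operations taken componentwise,
\begin{equation}\label{eq:adam}
\begin{gathered}
\mathbb G_n=\frac1{J_n}\sum_{j=1}^{J_n}\fg(\Theta_{n-1},X_{n,j}),\qquad
\mathbb M_n=\alpha\mathbb M_{n-1}+(1-\alpha)\mathbb G_n,\\
\mathbb V_n=\beta\mathbb V_{n-1}+(1-\beta)\mathbb G_n^2,\qquad
\Theta_n=\Theta_{n-1}-
\frac{\gamma_n(1-\alpha^n)^{-1}\mathbb M_n}
{\eps+[(1-\beta^n)^{-1}\mathbb V_n]^{1/2}} .
\end{gathered}
\end{equation}

\begin{theorem}[Non-accumulation of Adam, \cite{DGJ}]\label{thm:known}
Let $\alpha^2<\beta$, let $\gamma_n=\gamma>0$ and $J_n=J\ge2$ for all $n$, and
assume that for some $\mu>0$
\begin{equation}\label{eq:hyp}
\sup_{\theta\in\R^\pars,\,x\in E}|\fg_1(\theta,x)-\mu\theta_1|<\infty
\qquad\text{and}\qquad
\inf_{\theta\in\R^\pars}\Var\bigl(\fg_1(\theta,X_{1,1})\bigr)>0 .
\end{equation}
Then the first component of the Adam process satisfies
\begin{equation}\label{eq:nonacc}
\inf_{\substack{\vartheta\colon\Omega\to\R\\ \text{measurable}}}
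\Bigl[\liminf_{n\to\infty}\E\bigl[|\Theta_n^{(1)}-\vartheta|\bigr]\Bigr]>0 .
\end{equation}
\end{theorem}

Theorem~\ref{thm:known} is contained in \cite[Corollary~4.9]{DGJ}, which follows
from \cite[Theorem~3.15]{DGJ}. We quote it for comparison and do not use it in
our proofs.

\subsection{Accumulation of Adam for mini-batch size one}

The assumption $J\ge2$ looks like an artifact of the proof. Smaller mini-batches
are noisier, and the assumption is not needed for SGD, for the momentum and
Nesterov methods, or in the case $\alpha=0$; see
\cite[Propositions~4.1--4.3 and Corollary~3.13]{DGJ}. Our main result shows that
it is necessary for every $\alpha>0$.

\begin{theorem}[Accumulation of Adam for strongly convex problems]\label{thm:convex}
Let $\alpha,\beta\in(0,1)$ and $\gamma,\eps>0$, and let the data be uniformly
distributed on $E=\{1,\dots,6\}$. Then there exist $\pars,p\in\N$,
$\xi\in\R^\pars$, and $\ell\colon\R^\pars\times E\to\R$ such that
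\begin{enumerate}
\item every $\ell(\cdot,x)$ is strongly convex and has a Lipschitz continuous
gradient,
\item $\fg=\nabla_\theta\ell$ satisfies \eqref{eq:hyp} for some $\mu>0$,
\item $0$ is the unique global minimizer of
$\theta\mapsto\E[\ell(\theta,X_{1,1})]$, and
\item the process \eqref{eq:adam} with $\gamma_n=\gamma$ and $J_n=1$ satisfies
\[
\Theta_{kp}(\omega)=0\qquad\text{for all }k\in\N\text{ and all }\omega\in\Omega .
\]
\end{enumerate}
\end{theorem}

The algorithm in Theorem~\ref{thm:convex} is that of \cite{KB}, with both bias
corrections and zero initial moments. If $\alpha^2<\beta$, as for the default
values $\alpha=0.9$ and $\beta=0.999$, then Theorem~\ref{thm:known} applies to the
same problem. The limit inferior of the mean error is therefore zero for $J=1$
and positive for every $J\ge2$.

The problem depends on the hyperparameters, and we make no attempt to keep its
dimension or condition number small. If convexity is dropped, the smallest
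possible dimension and data set suffice.

\begin{theorem}[Accumulation of Adam in dimension one]\label{thm:one}
Let $\alpha,\beta\in(0,1)$ and $\gamma,\eps>0$, let $\pars=1$, and let the data be
uniformly distributed on $E=\{0,1\}$. Then there exist $p\in\N$, $\xi\in\R$, and
losses $\ell(\cdot,0),\ell(\cdot,1)\colon\R\to\R$ with Lipschitz continuous
derivatives for which items (ii)--(iv) of Theorem~\ref{thm:convex} hold.
\end{theorem}

The starting point is an observation in the proof of \cite[Lemma~3.14]{DGJ}: as a
function of the current gradient, the Adam increment takes each value at most
twice. A mean of two or more non-constant i.i.d.\ samples has at least three
values, but a single sample may have only two. One step of Adam can thus be
deterministic. However, the moments remember which sample was drawn. To repeat
the cancellation, all of the exponentially many histories must be led to the same
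position again and again, by fixed Lipschitz gradients which see only the
position.

We achieve this in three stages. We first find a special step after which the
moments have forgotten the past to first order. We then write the history into
the digits of the position, so that the position determines the moments in a
Lipschitz way. Finally, we obtain strong convexity by adding coordinates which
store the history and which also return to zero.

\subsection{Non-accumulation of Adam for one-dimensional convex problems}

For $\alpha\le\beta$ the two examples cannot be merged into one that is both
convex and one-dimensional.

\begin{theorem}[Non-accumulation including mini-batch size one]\label{thm:lower}
Let $\pars=1$ and $\alpha\le\beta$, and assume $\liminf_{n\to\infty}\gamma_n>0$ and
$\sup_n(\gamma_n+J_n)<\infty$. Let $\fg$ be bounded on bounded sets and
non-decreasing in $\theta$. Assume that there is $R>0$ with
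$\theta\fg(\theta,x)\ge0$ for all $|\theta|\ge R$, $x\in E$, and that
$\inf_\theta\Var(\fg(\theta,X_{1,1}))>0$. Then \eqref{eq:nonacc} holds.
\end{theorem}

Applied componentwise, Theorem~\ref{thm:lower} covers separable convex problems.
In particular, for $\alpha\le\beta$ it removes the assumption $J\ge2$ for the model
problem $\ell(\theta,x)=|\theta-x|^2$ of \cite{DGJ}. We leave open the case of
one-dimensional convex problems with $\alpha>\beta$.

\subsection{Literature review}

The closest work is \cite{DGJ}. We are not aware of an earlier result which
decides non-accumulation for Adam with $\alpha>0$ and mini-batch size one.
For constant learning rates, the long-run behavior of SGD and Adam is studied in
\cite{DDB} and \cite{BB}, respectively. Examples in which Adam misses the
minimizer can be found in \cite{RKK,DDJW,HM}. For deterministic Adam, cycles are
constructed in \cite{BW,FY}, and periodic behavior of a continuous-time model is
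studied in \cite{HC}. In our examples the noise never vanishes and the process is
not periodic; only its values at the multiples of $p$ are deterministic.

Several of our tools are known. Prescribing a trajectory and then interpolating
its gradients is the approach of \cite{Toint} for deterministic Adam and of
\cite{GTD} for cycles of the heavy ball method. Lemma~\ref{lem:interp} is a
variant of the smooth convex interpolation theorems in \cite{THG,AM}. Prescribing
an output and analyzing the remaining internal dynamics is the method of zero
dynamics from control theory \cite{Isidori}. In the proof of
Theorem~\ref{thm:lower}, the reduction to a one-step conditional variance follows
\cite{DGJ}, and the a priori bound is a simple instance of the type of bound
established in \cite{DGJR,DDJ}.

\subsection{Structure of this article}

In Section~\ref{sec:orbits} we construct two closed orbits of the Adam recursion
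which reach the position zero with different gradients. In Section~\ref{sec:one}
we add noise to every step of these orbits and prove Theorem~\ref{thm:one}.
In Section~\ref{sec:convex} we add further coordinates and prove
Theorem~\ref{thm:convex}. Section~\ref{sec:lower} contains the proof of
Theorem~\ref{thm:lower} and uses only Subsection~\ref{sub:norm}.

\section{Closed orbits for the Adam recursion}\label{sec:orbits}

In this section we treat the gradients as controls that can be chosen freely.
The main result is Proposition~\ref{prop:orbits}. In
Sections~\ref{sec:orbits}--\ref{sec:convex} we fix $\alpha,\beta\in(0,1)$ and
$\gamma_n=\gamma$. We write $|\cdot|$ for the Euclidean norm, and $c,C$ for positive
constants which may change from line to line.

\subsection{Normalization}\label{sub:norm}

Let $a_0=b_0=1$ and, for $n\in\N$, let $a_n=(1-\alpha^n)^{-1}$ and
$b_n=(1-\beta^n)^{-1/2}$. With $\sigma=\max\{\alpha,\beta\}$ we have
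\begin{equation}\label{eq:coef}
|a_n-1|+|b_n-1|\le C\sigma^n .
\end{equation}
A \emph{state} is a triple $s=(\theta,M,Y)$ with \emph{position} $\theta$ and
\emph{moments} $(M,Y)$. For $g\in\R$ and coefficients $a,b>0$ let
\[
T_{a,b}(s,g)=\Bigl(\theta-\frac{aM'}{1+bY'},\,M',\,Y'\Bigr),
\qquad M'=\alpha M+g,\qquad Y'=\sqrt{\beta Y^2+g^2}.
\]
The substitution
\[
\theta_n=\frac{\sqrt{1-\beta}}{\gamma(1-\alpha)}\Theta_n,\qquad
g_n=\frac{\sqrt{1-\beta}}{\eps}\mathbb G_n,\qquad
M_n=\frac{\sqrt{1-\beta}}{\eps(1-\alpha)}\mathbb M_n,\qquad
Y_n=\frac{\sqrt{\mathbb V_n}}{\eps}
\]
turns each component of \eqref{eq:adam} into $s_n=T_{a_n,b_n}(s_{n-1},g_n)$. It
replaces a loss by a positive multiple of a dilation of it, which does not affect
the assertions of our theorems. We use these variables from now on. For $Y'>0$ we
have
\begin{equation}\label{eq:deriv}
\frac{\partial}{\partial g}\,\frac{M'}{1+bY'}
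=\frac{Y'+b(\beta Y^2-\alpha Mg)}{Y'(1+bY')^2}.
\end{equation}

\subsection{Tracking and resets}

Write $T=T_{1,1}$. A \emph{step} is a pair $(s,g)$ with $Y'>0$; it leads from $s$ to
$T(s,g)$. It is \emph{regular} if
\[
\Delta(s,g):=Y'+\beta Y^2-\alpha Mg=Y'(1+Y')-gM'
\]
is not zero. Let $(s,g)$ be regular and let $(\tilde s,u,a,b)$ be close to
$(s,0,1,1)$. By \eqref{eq:deriv} and the implicit function theorem, there is a
unique $\tilde g$ close to $g$ for which the position of $T_{a,b}(\tilde s,\tilde g)$
equals the position of $T(s,g)$ plus $u$. We say that $\tilde g$ \emph{tracks the
step with offset $u$}. It is a smooth function of $(\tilde s,u,a,b)$, and
$\partial\tilde g/\partial u<0$ if $\Delta(s,g)>0$.

We call a step a \emph{reset} if $Y>0$ and $\alpha Mg=\beta Y(1+Y)$.

\begin{lemma}\label{lem:reset}
Every reset satisfies $\Delta>0$. Consider three consecutive regular steps, the
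last of which is a reset, and track them with zero offsets and $a=b=1$. Then the
derivative of the final state with respect to the initial state vanishes at the
unperturbed initial state.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:reset}]
For a reset, $\Delta=Y'-\beta Y\ge(\sqrt\beta-\beta)Y>0$. Let $(M,Y)$ and $(M',Y')$
be the moments before and after the third step. The positions after all three
steps are fixed, and hence so are $r=M/(1+Y)$ and $t=M'/(1+Y')$. The third gradient
is $g=t(1+Y')-\alpha r(1+Y)$. Differentiating $Y'^2=\beta Y^2+g^2$ gives
\[
(Y'-gt)\,\mathrm dY'=(\beta Y-\alpha rg)\,\mathrm dY .
\]
At the unperturbed point the right-hand side is zero and
$Y'-gt=\Delta/(1+Y')>0$. Hence $\mathrm dY'=0$ and $\mathrm dM'=t\,\mathrm dY'=0$.
\end{proof}

\subsection{Two closed orbits through the position zero}

\begin{prop}\label{prop:orbits}
There exist an integer $p\ge8$, a number $\xi>0$, a state $z$, an \emph{entry path}
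of three steps with $\Delta>0$ from $(\xi,0,0)$ to $z$, and two orbits
\[
s^i_j=(\theta^i_j,M^i_j,Y^i_j)=T(s^i_{j-1},g^i_j),
\qquad i\in\{0,1\},\quad j\in\{-1,0,\dots,p-2\},
\]
with the following properties.
\begin{enumerate}
\item We have $s^i_{-2}=s^i_{p-2}=z$, and step $p-2$ of each orbit is a reset.
\item We have $g^i_{-1}=0$, $g^0_0<g^1_0$, $\theta^i_0=0$, $g^i_1=0$,
$g^i_2=\theta^i_1$, and $\theta^0_1\ne\theta^1_1$.
\item Step $0$ of orbit $1$ has $\Delta<0$. All other steps have $\Delta>0$.
\item Start from $z$ with $a=b=1$, track step $-1$ with offset $u$, track step $0$
of orbit $i$ with offset zero, and then apply the gradient zero. The resulting
position has a non-zero derivative $\omega_i$ at $u=0$.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:orbits}]
\emph{Step 1: the entry path.} Choose $A>0$ so large that $\alpha^3(A-\alpha)>1$
and $(A-\alpha)/(1+\sqrt{\beta+A^2})>1/2$. From $(\xi,0,0)$, with $\xi$ to be fixed
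below, apply the gradients $-1$ and $A$. Both steps have $Mg\le0$ and hence
$\Delta>0$. They lead to a state $z_*$ with moments $(A-\alpha,\sqrt{\beta+A^2})$
and position smaller than $\xi$. Let $z$ be the result of the reset at $z_*$, whose
gradient is positive.

The map $(g,g')\mapsto(\alpha g+g',\beta g^2+g'^2)$ has Jacobian determinant
$2(\alpha A+\beta)\ne0$ at $(-1,A)$. Hence there is a compact neighborhood
$\mathcal U\subseteq(-1,1)^2$ of $(0,0)$ such that all moments in $\mathcal U$ can be
steered to the moments of $z_*$ by two steps with $\Delta>0$. The two gradients, and
thus the change of position, depend continuously on the initial moments.

\emph{Step 2: steps $-1$ to $2$.} Let $s^i_{-1}=(\theta_{-1},M_{-1},Y_{-1})=T(z,0)$.
Then $\alpha M_{-1}>\alpha^3(A-\alpha)>1$. So $g\mapsto\Delta(s^i_{-1},g)$ is strictly
decreasing, is positive at $0$, and tends to $-\infty$. Let $g_*>0$ be its zero. By
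\eqref{eq:deriv}, the function
\[
\varphi(g)=\frac{\alpha M_{-1}+g}{1+(\beta Y_{-1}^2+g^2)^{1/2}}
\]
has its strict maximum at $g_*$. For $t>0$ slightly smaller than $\varphi(g_*)$ the
equation $\varphi(g)=t$ has solutions $0<g^0_0<g_*<g^1_0$, with $\Delta>0$ and
$\Delta<0$, respectively. Both tend to $g_*$ as $t\uparrow\varphi(g_*)$.

The moments do not depend on $\xi$, so we can fix $\xi$ by requiring
$\theta_{-1}=t$. Then $\theta^i_0=0$. Moreover $\xi>t>0$, since the two steps after
$z_*$ decrease the position. With $g^i_1=0$ we obtain
\begin{equation}\label{eq:theta1}
\theta^i_1=-\alpha\,\theta_{-1}\,\psi(Y^i_0),
\qquad\text{where}\qquad\psi(Y)=\frac{1+Y}{1+\sqrt\beta\,Y}.
\end{equation}
Since $\psi'>0$ and $Y^0_0<Y^1_0$, the numbers $\theta^0_1,\theta^1_1$ are distinct
and negative. Put $g^i_2=\theta^i_1$. Steps $-1$, $1$, and $2$ have $Mg\le0$ and
hence $\Delta>0$.

\emph{Step 3: item (iv).} Since step $-1$ is regular, we may use its gradient as
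the parameter instead of $u$. A dot denotes the derivative with respect to this
gradient at zero. Then $\dot M_{-1}=1$, $\dot Y_{-1}=0$, and
$\dot\theta_{-1}=-1/(1+Y_{-1})$. Differentiating the constraint $\theta^i_0=0$ gives
\[
\varphi'(g^i_0)\,\dot g^i_0=-\frac1{1+Y_{-1}}-\frac{\alpha}{1+Y^i_0}.
\]
As $t\uparrow\varphi(g_*)$ we have $\varphi'(g^i_0)\to0$, and hence
$|\dot Y^i_0|=|g^i_0\dot g^i_0|/Y^i_0\to\infty$. By \eqref{eq:theta1},
$|\dot\theta^i_1|\to\infty$. We fix $t$ so that $\dot\theta^i_1\ne0$ for both $i$.

\emph{Step 4: closing the orbits.} From $s^i_2$ apply a constant gradient
$\zeta\in[-\zeta_0,\zeta_0]$ for $n$ steps. After $k$ of these steps,
\[
|M|\le\alpha^k|M^i_2|+\frac{\zeta_0}{1-\alpha},\qquad
0<\beta^k(Y^i_2)^2\le Y^2\le\beta^k(Y^i_2)^2+\frac{\zeta_0^2}{1-\beta}.
\]
So there is $k_0$ such that $(M,Y)\in\mathcal U$ for all $k\ge k_0$ and all small
$\zeta_0>0$. We have $\Delta\ge\beta Y^2+|\zeta|(1-\alpha|M|)$. This is positive for
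$k\ge k_0$, and it is positive for $k<k_0$ once $\zeta_0$ is small enough.

For $n\ge k_0$ append the two steering steps from Step~1. The final position is
continuous in $\zeta$. For $\zeta=\pm\zeta_0$ it tends to $\mp\infty$ as $n\to\infty$,
because $M/(1+Y)$ converges to a non-zero number with the sign of $\zeta$. Fix one
large $n$ for both orbits. By the intermediate value theorem, for each $i$ some
$\zeta$ leads exactly to $z_*$. The reset at $z_*$ then closes the orbit, with
$p=n+7$.
\end{proof}

\section{Accumulation of Adam in dimension one}\label{sec:one}

In this section we prescribe a gradient for every history of the data
(Proposition~\ref{prop:tree}) and deduce Theorem~\ref{thm:one}.

Let $\W$ be the set of finite words over $\{0,1\}$, including the empty word
$\varnothing$. We write $|w|$ for the length of $w$, $wx$ for $w$ followed by the
letter $x$, and $w^-$ for $w$ without its last letter, where
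$\varnothing^-=\varnothing$. A \emph{tree} in $\R^m$ consists of a starting point
$\theta(\varnothing)$ and gradients $g\colon\W\to\R^m$ with $g(\varnothing)=0$. Its
states $s(w)=(\theta(w),M(w),Y(w))$ are defined componentwise by
\[
s(\varnothing)=(\theta(\varnothing),0,0),\qquad
s(w)=T_{a_{|w|},b_{|w|}}\bigl(s(w^-),g(w)\bigr)\quad(w\ne\varnothing).
\]
Suppose that two losses $\ell_0,\ell_1$ satisfy
\begin{equation}\label{eq:realize}
\nabla\ell_x(\theta(w))=g(wx)\qquad\text{for all }w\in\W,\ x\in\{0,1\}.
\end{equation}
Then, by induction, Adam with mini-batch size one and data $x_1,x_2,\dots$ has the
position $\theta(x_1\cdots x_n)$ at time $n$.

\subsection{Encoding the history in the position}

\begin{prop}\label{prop:tree}
There exist integers $p\ge8$ and $N\ge1$, constants $c_0,c,C>0$ and $\rho\in(0,1)$,
a function $F\in C^1(\R)$, and a tree in $\R$ with bounded positions and gradients,
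such that the following holds for all $w,w'\in\W$ and $x\in\{0,1\}$. Here a word is
called \emph{special} if its length is a multiple of $p$ greater than $N$.
\begin{enumerate}
\item If $w$ is special, then $\theta(w)=0$ and $g(wx)=(2x-1)c_0$. Moreover, $0$ is
an isolated point of $\theta(\W)$.
\item We have $g(w1)-g(w0)\ge c$.
\item We have $|g(wx)-g(w'x)|\le C|\theta(w)-\theta(w')|$.
\item If $|w|\equiv|w'|\pmod p$ and $w,w'$ have a common suffix of length $k$, then
$|\theta(w)-\theta(w')|+|g(w)-g(w')|\le C\rho^k$.
\item If $w^-$ and $w'^-$ are special and $w,w'$ have no common suffix of length
two, then $F(\theta(w'))-F(\theta(w))-g(wx)(\theta(w')-\theta(w))\ge c$.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:tree}]
We use the objects of Proposition~\ref{prop:orbits}. Fix an integer $Q\ge4$ such
that $B=4p(Q+1)+1$ satisfies $\sigma^Q\le1/B$. Let $K$ be a large parameter and let
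$\eta=K^{-5}$. Let $N\equiv-5\pmod p$ be large in terms of $\eta$. Constants in
$O(\cdot)$ do not depend on $K$, on $N$, or on the words.

\emph{Step 1: a code for the history.} Number the elements of
$\{0,1\}\times(\mathbb Z/p\mathbb Z)\times\{0,\dots,Q\}$ by $0,\dots,2p(Q+1)-1$,
beginning with those whose first entry is $1$. For $w=x_1\cdots x_n$ with $n\ge N$
and for $k\ge0$, let $\tau_k(w)$ be the number of
\[
\bigl(x_{n-k},\ n\bmod p,\ \min\{Q,\max\{n-N-kQ,0\}\}\bigr),
\]
where $x_l=0$ for $l\le0$. The third entry records the time, which is needed
because of the bias corrections. Put
\[
\tau(w)=1+\sum_{k\ge0}\tau_k(w)B^{-k-1}\in[1,2],\qquad
d(w,w')=B^{-\min\{k\,:\,\tau_k(w)\ne\tau_k(w')\}},
\]
with $d(w,w)=0$. Let $w,w'$ have lengths $n,n'\ge N$ and let $k\ge1$. Then
$d(w,w')\le B^{-k}$ if and only if $n\equiv n'\pmod p$, $x_{n-l}=x'_{n'-l}$ for
$0\le l<k$, and either $n=n'$ or $\min\{n,n'\}\ge N+kQ$. Consequently, whenever all
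words involved have length at least $N$,
\begin{equation}\label{eq:code}
\begin{gathered}
\frac{d(w,w')}{2B}\le|\tau(w)-\tau(w')|\le d(w,w'),\qquad
\tau(w0)-\tau(w1)\ge\frac1{2B},\\
d(wx,w'x)\le d(w,w'),\qquad d(w^-,w'^-)\le B\,d(w,w').
\end{gathered}
\end{equation}
By \eqref{eq:coef} and $\sigma^Q\le1/B$, we can choose $N$ so large that also
\begin{equation}\label{eq:coef2}
|a_n-1|+|b_n-1|\le\eta,\qquad |a_n-a_{n'}|+|b_n-b_{n'}|\le\eta\,d(w,w').
\end{equation}

\emph{Step 2: definition of the tree.} Start at $\xi$. For $1\le|w|\le N$ choose the
gradients so small that all states are within $\eta B^{-N-3}$ of $(\xi,0,0)$. For
small moments, \eqref{eq:deriv} shows that $\theta(w)$ is strictly monotone in
$g(w)$. We can therefore also arrange that these finitely many positions are
distinct and that $g(w0)<g(w1)$ for $|w|<N$.

For $N<|w|\le N+3$, let $g(w)$ track step number $|w|-N$ of the entry path with
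offset $\eta\tau(w)$.

For $|w|>N+3$, define the \emph{phase} $j\in\{-1,\dots,p-2\}$ of $w$ by
$j\equiv|w|\pmod p$. Let $i$ be the letter of $w$ at the last index divisible by
$p$; for $j=-1$ the value of $i$ is irrelevant. If $j=1$, put
$g(w)=(2x-1)K^2\eta$, where $x$ is the last letter of $w$. Otherwise let $g(w)$
track step $j$ of orbit $i$ with offset
\[
K\eta\tau(w)\quad\text{if }j=-1,\qquad
0\quad\text{if }j=0,\qquad
\eta\tau(w)\quad\text{if }j\ge2 .
\]
The next step shows that for large $K$ the tree stays in the region where tracking
is defined.

\emph{Step 3: contraction over one period.} Call $w$ a \emph{base word} if
$|w|\ge N+3$ and $|w|\equiv-2\pmod p$. We claim that there are $C_1,C_2$,
independent of $K$, such that for large $K$ all base words satisfy
\begin{equation}\label{eq:base}
|s(w)-z|\le C_1\eta,\qquad |s(w)-s(w')|\le C_2\eta\,d(w,w').
\end{equation}
The state after one period along orbit $i$ is a smooth function $\Phi_i(u,y)$ with
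$\Phi_i(0,0)=z$. Here $u$ collects the deviation of the initial state from $z$, the
offset in step $-1$, and the gradient in step $1$. The vector $y$ collects the
offsets in steps $2,\dots,p-2$ and the numbers $a_n-1$, $b_n-1$ of all $p$ steps.
The variable $u$ acts only through the state before the last three steps. So
Lemma~\ref{lem:reset} gives $\partial_u\Phi_i(0,0)=0$. For $|u|,|y|\le4K^2\eta$ we
therefore have
\begin{equation}\label{eq:Phi}
\partial_u\Phi_i=O(K^2\eta),\qquad\partial_y\Phi_i=O(1).
\end{equation}

For $|w|=N+3$ we have $s(w)-z=O(\eta)$. If the first bound in \eqref{eq:base} holds
at the start of a period and $K^2\ge C_1$, then by \eqref{eq:Phi} the deviation at
its end is $O(\eta+K^4\eta^2)=O(\eta)$, with a constant independent of $C_1$. This
proves the first bound by induction. It also shows that for $|w|>N$ all states and
gradients are within $O(K^2\eta)$ of the corresponding unperturbed values.

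If $d(w,w')\ge B^{-p}$, then the second bound follows from the first, provided that
$C_2\ge2B^pC_1$. Let $0<d:=d(w,w')<B^{-p}$. By Step~1, either both words have length
$N+3$ or both are longer. In the former case $d\ge B^{-N-2}$. The states at time $N$
and the three offsets then differ by $O(\eta d)$, and hence so do $s(w)$ and $s(w')$.
In the latter case the last $p$ letters agree. So the last periods of $w$ and $w'$
use the same orbit and the same gradient in step $1$. Induction on the length,
\eqref{eq:code}, \eqref{eq:coef2}, and \eqref{eq:Phi} give
\[
|s(w)-s(w')|\le O(\eta d)+O(K^2\eta)\,(C_2+K)\,\eta d .
\]
Since $K^3\eta\to0$, this is at most $C_2\eta d$ if first $C_2$ and then $K$ is
chosen large. This proves \eqref{eq:base}.

It follows that, with a constant $C$ which may depend on $K$ and $N$,
\begin{equation}\label{eq:upper}
|s(w)-s(w')|+|g(w)-g(w')|\le C\,d(w,w')\qquad\text{for }|w|,|w'|>N .
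\end{equation}
Indeed, for $d(w,w')\ge B^{-p}$, and for the finitely many pairs of length at most
$N+3$, this follows from boundedness. For any other pair, $(s,g)$ is obtained by the
same smooth map from the preceding base state, the offsets, and the coefficients,
and these differ by $O(K\eta\,d(w,w'))$.

\emph{Step 4: the position determines the history.} Let $w$ have phase $1$ and end
with the letters $ix$. Put $\kappa_i=1/(1+Y^i_1)$. Taylor's formula and
$K^4\eta^2\le\eta$ give
\begin{equation}\label{eq:phase1}
\theta(w)=\theta^i_1-\kappa_i\,g(w)+O(K\eta),\qquad g(w)=(2x-1)K^2\eta .
\end{equation}
We claim that for large $K$ there is $c>0$, depending on $K$, such that
\begin{equation}\label{eq:sep}
|\theta(w)-\theta(w')|\ge c\,d(w,w')
\qquad\text{if }|w|,|w'|>N\text{ and }w,w'\text{ are not both special}.
\end{equation}
There are finitely many unperturbed positions, and $K^2\eta\to0$. So it suffices to
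consider words with the same unperturbed position. The deviation from it is
\[
0\ \text{ in phase }0,\qquad
K\eta\tau(w)\ \text{ in phase }-1,\qquad
\pm\kappa_iK^2\eta+O(K\eta)\ \text{ in phase }1,
\]
and $\eta\tau(w)$ in all other cases. Since $\tau\in[1,2]$, these four classes are at
distance at least $\eta$ from each other. Within the second and the fourth class,
\eqref{eq:sep} follows from \eqref{eq:code}.

It remains to consider two words of phase $1$. If their suffixes of length two
differ, then \eqref{eq:phase1} and $\theta^0_1\ne\theta^1_1$ give
\begin{equation}\label{eq:gap}
|\theta(w)-\theta(w')|\ge\min\{\kappa_0,\kappa_1\}K^2\eta .
\end{equation}
Otherwise write $w=vix$ and $w'=v'ix$. The position $\theta(w)$ is a smooth function
of $s(v^-)$, the offset $K\eta\tau(v)$, the gradient $g(w)=g(w')$, and the
coefficients. In passing from $w$ to $w'$, the base state and the coefficients
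change by $O(\eta\,d(v,v'))$, by \eqref{eq:code}--\eqref{eq:base}. The offset
changes by at least $K\eta\,d(v,v')/(2B)$. The derivative with respect to the offset
is $\omega_i+O(K^2\eta)$, and $\omega_i\ne0$. For large $K$ we obtain
$|\theta(w)-\theta(w')|\ge\eta\,d(v,v')\ge\eta\,d(w,w')$. This proves \eqref{eq:sep}.

The positions of the words of length at most $N$ are distinct and within $\eta/2$ of
$\xi\ne0$. By the above list of deviations, each of them has positive distance from
the set of all other positions, and $0$ is isolated in $\theta(\W)$.

\emph{Step 5: items (i)--(iv).} Item (i) holds with $c_0=K^2\eta$.

Item (ii) holds by construction if $|w|<N$ or $w$ is special. If $w$ has phase $-1$,
it follows from $g^0_0<g^1_0$. In all other cases $g(w0)$ and $g(w1)$ track the same
step, which has $\Delta>0$, and the offset of $w1$ is smaller by at least
$\eta/(2B)$.

Item (iii) is trivial for two special words. For other words of length greater than
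$N$ it follows from \eqref{eq:upper}, \eqref{eq:code}, and \eqref{eq:sep}. For the
remaining pairs it follows from boundedness and the end of Step~4.

In item (iv) we may assume $k\ge N+Q$, by boundedness. Then
$d(w,w')\le B^{-\lfloor(k-N)/Q\rfloor}$, and \eqref{eq:upper} gives the claim with
$\rho=B^{-1/Q}$.

\emph{Step 6: item (v).} On orbit $i$, vary the gradient in step $1$ and track step
$2$ with offset zero. The state after step $1$ has derivative $(-\kappa_i,1,0)$. Let
$-\nu_i$ be the derivative of the gradient in step $2$. Since the position after
step $2$ is fixed, \eqref{eq:deriv} gives
\[
\frac{\Delta(s^i_1,g^i_2)}{Y^i_2(1+Y^i_2)^2}\,\nu_i=\kappa_i+\frac{\alpha}{1+Y^i_2},
\]
and so $\nu_i>0$. Let $w$ have phase $1$ and belong to orbit $i$. Taylor's formula,
$g^i_2=\theta^i_1$, and \eqref{eq:phase1} yield, for both letters $x$,
\[
g(wx)=\theta^i_1-\nu_i\,g(w)+O(K\eta)
=\theta^i_1+\frac{\nu_i}{\kappa_i}\bigl(\theta(w)-\theta^i_1\bigr)+O(K\eta).
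\]
Since $\theta^0_1\ne\theta^1_1$, there is $F\in C^1(\R)$, independent of $K$, whose
derivative is piecewise linear with slopes at least some $\mu_0>0$ and equals
$\theta^i_1+(\nu_i/\kappa_i)(\theta-\theta^i_1)$ near $\theta^i_1$ for both $i$. Then
$g(wx)=F'(\theta(w))+O(K\eta)$. With $h=|\theta(w')-\theta(w)|$, the expression in
item (v) is at least $\mu_0h^2/2-O(K\eta)h$. By \eqref{eq:gap} this has a positive
lower bound once $K$ is fixed large enough.
\end{proof}

\subsection{Construction of the one-dimensional losses}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
We use the tree of Proposition~\ref{prop:tree}. By item (iii), the rule
$h_x(\theta(w))=g(wx)$ defines Lipschitz functions $h_0,h_1$ on $\theta(\W)$. They
extend to its compact closure $S$. By item (i) there are $0<r<R$ with
$S\cap[-r,r]=\{0\}$ and $S\subseteq(-R,R)$. For a large $H>0$ put
\[
h_x(\pm r)=h_x(0)\pm H,\qquad h_x(\theta)=h_x(0)+\theta\quad\text{for }|\theta|\ge R,
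\]
and interpolate linearly on the remaining intervals. Let $\ell(\cdot,x)$ be a
primitive of $h_x$. The functions $h_x$ are Lipschitz, $h_x(\theta)-\theta$ is
bounded, and $h_1-h_0\ge c$ on $\R$ by item (ii). This gives \eqref{eq:hyp}.

The derivative $\bar h=(h_0+h_1)/2$ of the objective equals $H\theta/r$ on $[0,r]$
and is positive on $[R,\infty)$. On $[r,R]$ it is at least $-C$, with $C$ independent
of $H$. If $Hr/2>CR$, then $\int_0^\theta\bar h>0$ for all $\theta>0$. The same
argument applies for $\theta<0$, so $0$ is the unique global minimizer.

Finally, \eqref{eq:realize} holds. By item (i), Adam is at $0$ at every multiple of
$p$ greater than $N$. It remains to replace $p$ by one such multiple.
\end{proof}

\section{Accumulation of Adam for strongly convex problems}\label{sec:convex}

In this section we add coordinates to the tree of Proposition~\ref{prop:tree} until
its gradients can be interpolated by strongly convex functions. The new coordinates
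are constructed in Proposition~\ref{prop:memory}.

\subsection{Interpolation lemmas}

The first lemma is essentially known \cite{THG,AM}. We give the short proof because
we need the boundedness of $\nabla h$.

\begin{lemma}\label{lem:interp}
Let $c\in(0,\frac12]$. Let $(z_w,\Gamma_w,f_w)$ be a non-empty family in
$\R^m\times\R^m\times\R$, with $z_w$ and $\Gamma_w$ bounded, such that for all $w,w'$
\begin{equation}\label{eq:interp}
f_{w'}-f_w-\ip{\Gamma_w}{z_{w'}-z_w}
\ge c\bigl(|z_{w'}-z_w|^2+|\Gamma_{w'}-\Gamma_w|^2\bigr).
\end{equation}
Then there is a convex function $h$ on $\R^m$ with bounded and Lipschitz continuous
gradient such that $cz_w+\nabla h(z_w)=\Gamma_w$ for all $w$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:interp}]
Put $u_w=\Gamma_w-cz_w$, $y_w=z_w-cu_w$, and
$\phi_w=f_w-\frac c2(|z_w|^2+|u_w|^2)$. Then $\phi_{w'}-\phi_w-\ip{u_w}{y_{w'}-y_w}$
equals the left-hand side of \eqref{eq:interp} minus
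$\frac c2(|z_{w'}-z_w|^2+|u_{w'}-u_w|^2)$. This is non-negative, since
$|u_{w'}-u_w|^2\le2|\Gamma_{w'}-\Gamma_w|^2+|z_{w'}-z_w|^2$. Hence
$H(y)=\sup_w(\phi_w+\ip{u_w}{y-y_w})$ is a finite, convex, Lipschitz function with
$u_w\in\partial H(y_w)$. Its Moreau envelope $h(z)=\min_y(H(y)+|z-y|^2/(2c))$ is
convex and has a bounded Lipschitz gradient. For $z=z_w$ the minimum is attained at
$y_w$, and so $\nabla h(z_w)=u_w$.
\end{proof}

Fix $\lambda\in(0,1)$ with $\lambda^4>\max\{\sigma,\rho\}$, and let $q\ge8$ be an
integer. The \emph{type} of a word $w$ is $|w|$ if $|w|\le1$, and otherwise the number
in $\{2,\dots,q+1\}$ which is congruent to $|w|$ modulo $q$. For $w\ne w'$ put
$D(w,w')=1$ if the types differ, and otherwise $D(w,w')=\lambda^k$, where $k$ is the
length of the longest common suffix. With $D(w,w)=0$ this is an ultrametric on $\W$,
and
\begin{equation}\label{eq:shift}
D(wx,w'x)\le D(w,w'),\qquad D(w^-,w'^-)\le\lambda^{-2}D(w,w').
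\end{equation}
For a function $U$ on $\W$ let $\|U\|$ be the sum of its supremum norm and its
Lipschitz constant with respect to $D$. By \eqref{eq:coef}, the functions
$w\mapsto a_{|w|}$ and $w\mapsto b_{|w|}$ have finite norm.

\begin{lemma}\label{lem:primitive}
Let $U,V\colon\W\to\R^m$ have finite norm. Then there is $I\colon\W\to\R$ such that,
with $C$ depending only on $\lambda$, for all $w,w'$
\[
\bigl|I(w')-I(w)-\ip{U(w)}{V(w')-V(w)}\bigr|\le C\|U\|\|V\|\,D(w,w')^2 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:primitive}]
We may assume $\|U\|=\|V\|=1$. For $k\ge0$, having the same type and distance at most
$\lambda^k$ is an equivalence relation. Choose a representative of each class, let
$\pi_kw$ be the one for $w$, and put
\[
I(w)=\sum_{l\ge0}\ip{U(\pi_lw)}{V(\pi_{l+1}w)-V(\pi_lw)} .
\]
This function is bounded, which settles pairs of different types. By telescoping,
the part of the sum with $l\ge k$ equals $\ip{U(w)}{V(w)-V(\pi_kw)}+O(\lambda^{2k})$.
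If $w,w'$ have the same type and $D(w,w')=\lambda^k$, then $\pi_lw=\pi_lw'$ for
$l\le k$. Subtracting the two sums, we see that the expression to be estimated is
\[
\ip{U(w')-U(w)}{V(w')-V(\pi_kw')}+O(\lambda^{2k})=O(\lambda^{2k}).\qedhere
\]
\end{proof}

\subsection{Coordinates which store the history}

We call a pair of words \emph{exceptional} if both have type $q+1$ and they have no
common suffix of length two. The new coordinates need not separate these pairs.
They will be handled by item (v) of Proposition~\ref{prop:tree}.

\begin{prop}\label{prop:memory}
There is $c_1>0$ with the following property. Let $\kappa>0$, let $q$ be sufficiently
large in terms of $\kappa$, and let $\delta>0$ be sufficiently small in terms of
$\kappa$ and $q$. Then there exist $m\in\N$, a tree in $\R^m$ with positions
$\delta P(w)$ and gradients $\delta G(w)$, and functions $f_0,f_1\colon\W\to\R$ such
that
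\begin{enumerate}
\item $\|P\|$ and $\|G\|$ are finite,
\item $P(w)=G(w0)=G(w1)=0$ for all $w$ of type $q$, and
\item for $x\in\{0,1\}$ and words $w,w'$ which are not both of type $q$,
\[
f_x(w')-f_x(w)-\ip{G(wx)}{P(w')-P(w)}\ge
\begin{cases}
-\kappa&\text{if the pair is exceptional},\\
c_1D(w,w')^2&\text{otherwise}.
\end{cases}
\]
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:memory}]
\emph{Step 1: an embedding of the words.} Choose $m_0$ with $\lambda^{m_0}\le1/5$, and
let $e_0,e_1,\dots$ denote standard basis vectors. For $w=x_1\cdots x_n$ put
\[
\iota_0(w)=\sum_{l=0}^{n-1}(1+x_{n-l})\lambda^l e_{l\bmod m_0}\in\R^{m_0},
\qquad
\iota(w)=\frac{(1,\iota_0(w))}{|(1,\iota_0(w))|}.
\]
Suppose that the longest common suffix of $w\ne w'$ has length $k$. Then coordinate
$k\bmod m_0$ of $\iota_0(w)-\iota_0(w')$ has modulus at least
$\lambda^k(1-2\lambda^{m_0}/(1-\lambda^{m_0}))\ge\lambda^k/2$. The normalization is
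bi-Lipschitz on bounded sets. So the $\iota(w)$ are unit vectors with non-negative
entries, and
\begin{equation}\label{eq:iota}
c\lambda^k\le|\iota(w)-\iota(w')|\le C\lambda^k .
\end{equation}

\emph{Step 2: a fixed point equation.} Let $\R^m=\R^q\otimes\R^{m_0+1}$. Let
$\delta\ge0$, and let $G\colon\W\to\R^m$ be bounded with $G(\varnothing)=0$. Write
$w^{(l)}$ for the result of applying $w\mapsto w^-$ $l$ times. With componentwise
operations, define
\begin{gather*}
Y(w)=\Bigl(\sum_{l\ge0}\beta^lG(w^{(l)})^2\Bigr)^{1/2},\qquad
A(w)=\frac{1+\delta b_{|w|}Y(w)}{a_{|w|}},\\
P(w)=\begin{cases}
e_j\otimes\iota(w)&\text{if $w$ has type }j\le q-1,\\
0&\text{if $w$ has type }q,\\
-\alpha A(w^-)A(w)^{-1}P(w^{(2)})&\text{if $w$ has type }q+1,
\end{cases}\\
M(w)=A(w)\bigl(P(w^-)-P(w)\bigr),\qquad
(\mathcal G_\delta G)(w)=M(w)-\alpha M(w^-).
\end{gather*}
The function $\mathcal G_\delta G$ vanishes at $\varnothing$. It also vanishes on words
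of type $q+1$, where $M(w)=\alpha A(w^-)P(w^{(2)})=\alpha M(w^-)$. If
$\mathcal G_\delta G=G$, then $(\delta P,\delta M,\delta Y)$ are the states of the tree
with gradients $\delta G$, and item (ii) holds.

\emph{Step 3: the case $\delta=0$.} The constants in this step do not depend on $q$.
For $\delta=0$ the functions $P$ and $\mathcal G_0G$ do not depend on $G$; call them
$P^0$ and $G^0$. For $w$ of type $q+1$ and length $n$,
\[
P^0(w)=-r_n\,e_{q-1}\otimes\iota(w^{(2)}),\qquad
r_n=\frac{\alpha a_n}{a_{n-1}}\in\Bigl[\frac\alpha2,\alpha\Bigr],\qquad
|r_n-\alpha|\le C\sigma^n .
\]
By \eqref{eq:shift} and \eqref{eq:iota}, $P^0$ and $G^0$ have finite norm. For any
word $w$ of length $n$ and any $w'$,
\begin{equation}\label{eq:S}
-\ip{G^0(wx)}{P^0(w')-P^0(w)}=\frac{S(wx)}{a_{n+1}}+\frac{\alpha S(w^-)}{a_n},
\end{equation}
where $S(v)=\ip{P^0(w)-P^0(v)}{P^0(w)-P^0(w')}$. For $w=\varnothing$ the last term is
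zero. Assume that $w$ is not of type $q$, and let $v\in\{wx,w^-\}$ with $v\ne w$. Then
$P^0(v)$ is orthogonal to the positions of all words of the type of $w$.

Suppose first that $w$ and $w'$ have different types. Then
\[
S(v)=|P^0(w)|^2-\ip{P^0(w)}{P^0(w')}+\ip{P^0(v)}{P^0(w')}.
\]
The first inner product is non-positive. The second is non-negative, unless the types
of $v$ and $w'$ are $q-1$ and $q+1$ in some order. In that case it is at least
$-\alpha$, and $w$ has type $2$ or $q-2$, so that $|P^0(w)|=1$. Thus
$S(v)\ge\min\{\alpha^2/4,1-\alpha\}$, and \eqref{eq:S} is at least a constant $2c_2>0$.

Suppose next that $w\ne w'$ have the same type and $D(w,w')=\lambda^k$. Then
\[
2S(v)=|P^0(w)-P^0(w')|^2+\bigl(|P^0(w)|^2-|P^0(w')|^2\bigr).
\]
For types at most $q-1$ the bracket is zero, and the first term is at least
$c\lambda^{2k}$ by \eqref{eq:iota}. For type $q+1$ both lengths are at least
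$\max\{q,k\}$, so the bracket has modulus at most
$C\sigma^{q/2}\sigma^{k/2}\le C\sigma^{q/2}\lambda^{2k}$. If in addition $k\ge2$, then
the first term is at least
$\frac{\alpha^2}4|\iota(w^{(2)})-\iota(w'^{(2)})|^2\ge c\lambda^{2k}$.

Let $f^0=0$ on words of type $q$ and $f^0=c_2$ on all other words, and put
\[
R^0_x(w,w')=f^0(w')-f^0(w)-\ip{G^0(wx)}{P^0(w')-P^0(w)} .
\]
If $w$ has type $q$ and $w'$ does not, then $R^0_x=c_2$. Together with the above
estimates, this gives a constant $c_1>0$ such that the following holds for all large
$q$. We have $R^0_x\ge-\kappa/2$ on exceptional pairs, and $R^0_x\ge2c_1D^2$ on all
other pairs which are not both of type $q$.

\emph{Step 4: small $\delta>0$.} Fix $q$; constants may now depend on it. The set
$\mathcal B$ of all $G$ with $G(\varnothing)=0$ and $\|G-G^0\|\le1$ is complete in the
supremum norm. The triangle inequality in $\ell^2$, \eqref{eq:shift}, and
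$\sum_l\beta^l\lambda^{-4l}<\infty$ show for $G,\tilde G\in\mathcal B$ that
\[
\|Y\|\le C,\qquad\sup|Y-\tilde Y|\le C\sup|G-\tilde G| .
\]
The functions $P$ and $\mathcal G_\delta G$ are built from $\delta Y$ and from fixed
functions of finite norm by finitely many sums, products, compositions with
$w\mapsto w^-$, and divisions by $A\ge1-\alpha$. Hence, for $\delta\le1$,
\[
\|P-P^0\|+\|\mathcal G_\delta G-G^0\|\le C\delta,\qquad
\sup|\mathcal G_\delta G-\mathcal G_\delta\tilde G|\le C\delta\sup|G-\tilde G| .
\]
For small $\delta$, Banach's theorem provides a fixed point $G\in\mathcal B$. It
satisfies items (i) and (ii).

Apply Lemma~\ref{lem:primitive} to the two pairs
\[
(U,V)=\bigl(G(\cdot\,x)-G^0(\cdot\,x),\,P\bigr)
\qquad\text{and}\qquad
(U,V)=\bigl(G^0(\cdot\,x),\,P-P^0\bigr),
\]
and let $f_x$ be the sum of $f^0$ and the two resulting functions. The expression in
item (iii) then differs from $R^0_x$ by at most $C\delta D^2$. So item (iii) holds for
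small $\delta$.
\end{proof}

\subsection{Construction of the strongly convex losses}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Let $\theta,g,F,p,N,c_0,c$ be as in Proposition~\ref{prop:tree}, and let $q>N$ be a
multiple of $p$. Put
\[
R_x(w,w')=F(\theta(w'))-F(\theta(w))-g(wx)\bigl(\theta(w')-\theta(w)\bigr).
\]
Item (iv) of Proposition~\ref{prop:tree}, boundedness, and $\rho\le\lambda^2$ give
\[
|R_x(w,w')|\le C|\theta(w')-\theta(w)|\le C_3D(w,w')^2,
\]
with $C_3$ independent of $q$. By item (v), $R_x\ge c$ on exceptional pairs.

Let $\Lambda=(C_3+1)/c_1$ and $\kappa=c/(2\Lambda)$. Choose first $q$ and then $L\in\N$
so large that Proposition~\ref{prop:memory} applies with $\delta=\sqrt{\Lambda/L}$.
Adam acts componentwise. Taking $L$ copies of the new coordinates, we therefore
obtain a tree in $\R^\pars$, $\pars=1+Lm$, with positions and gradients
\[
Z(w)=\bigl(\theta(w),\delta P(w),\dots,\delta P(w)\bigr),\qquad
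\Gamma(w)=\bigl(g(w),\delta G(w),\dots,\delta G(w)\bigr).
\]
Put $\hat f_x=F\circ\theta+\Lambda f_x$. Since $L\delta^2=\Lambda$, all pairs which are
not both of type $q$ satisfy
\[
\hat f_x(w')-\hat f_x(w)-\ip{\Gamma(wx)}{Z(w')-Z(w)}\ge\min\{1,c/2\}\,D(w,w')^2 .
\]
The maps $Z$ and $w\mapsto\Gamma(wx)$ are Lipschitz with respect to $D$. On words of
type $q$ they are constant:
\begin{equation}\label{eq:zero}
Z(w)=0,\qquad\Gamma(wx)=\bigl((2x-1)c_0,0,\dots,0\bigr).
\end{equation}
For each $x$ we can thus apply Lemma~\ref{lem:interp}, with one small constant
$\mu>0$, to the family $(Z(w),\Gamma(wx),\hat f_x(w))$, in which we keep only one word
of type $q$. We obtain $\mu$-strongly convex functions $\ell_0,\ell_1$ with Lipschitz
gradients such that $\nabla\ell_x(z)-\mu z$ is bounded and
$\nabla\ell_x(Z(w))=\Gamma(wx)$ for all $w\in\W$.

It remains to make the variance positive away from the tree. By item (ii) of
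Proposition~\ref{prop:tree}, we have $\partial_1\ell_1-\partial_1\ell_0\ge c/2$ on a
bounded open neighborhood $\mathcal O$ of the closure of $Z(\W)$. Let $\chi$ be a
smooth function which vanishes near this closure and for which $1-\chi$ has compact
support in $\mathcal O$. Identify $E$ with $\{0,1\}\times\{0,1,2\}$ and put
\[
\ell(z,(x,y))=\ell_x(z)+t\,\chi(z)\sin\bigl(z_1+\tfrac{2\pi y}3\bigr).
\]
The added term has bounded first and second derivatives. So for small $t>0$, item (i)
of Theorem~\ref{thm:convex} and the first condition in \eqref{eq:hyp} hold. On
$\mathcal O$, the variance of $\partial_1\ell$ with respect to $x$ is at least $c^2/16$
for each $y$. Outside $\mathcal O$, its variance with respect to $y$ equals $t^2/2$ for
each $x$. This proves item (ii).

The objective is $(\ell_0+\ell_1)/2$. It is strongly convex, and by \eqref{eq:zero} its
gradient vanishes at $0$. This proves item (iii). Finally, the added term does not
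change the gradients at the points $Z(w)$. So Adam started at $Z(\varnothing)$ has the
position $Z(x_1\cdots x_n)$ at time $n$. By \eqref{eq:zero} this is zero whenever $n$
is a positive multiple of $q$. This proves item (iv), with period $q$.
\end{proof}

\section{Non-accumulation of Adam for one-dimensional convex problems}\label{sec:lower}

In this section we prove Theorem~\ref{thm:lower}. We exhibit an event, of probability
bounded away from zero, on which the Adam increment is strictly monotone over the bulk
of the distribution of the next gradient. On this event the cancellation of
Proposition~\ref{prop:orbits} is impossible.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the variables of Subsection~\ref{sub:norm} with $\gamma=1$, so that
$s_n=T_{\gamma_na_n,b_n}(s_{n-1},g_n)$, and we keep the names $\fg$ and $R$ after
rescaling. We may assume $R\ge|\theta_0|$. Let $J=\sup_nJ_n$ and
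$\nu=\inf_\theta\Var(\fg(\theta,X_{1,1}))$. Let $\mathcal F_n$ be generated by the data
of the first $n$ steps.

\emph{Step 1: an a priori bound.} Since $\alpha^2\le\beta^2<\beta$, the
Cauchy--Schwarz inequality gives $|M_n|\le CY_n$. Suppose that $\theta_n>R$, and let
$i<n$ be the last time with $\theta_i\le R$. Then $g_j\ge0$ for $i+2\le j\le n$. Hence,
for $i<j\le n$,
\[
-M_j\le\alpha^{j-i-1}|M_{i+1}|\le C\bigl(\alpha/\sqrt\beta\bigr)^{j-i-1}Y_j .
\]
Summing the increments gives $\theta_n\le R+C$. The case $\theta_n<-R$ is symmetric. So
there is a deterministic constant $C_0$ which bounds $|\theta_n|$, $|\fg(\theta_n,x)|$,
$|M_n|$, $Y_n$, and $b_n$ for all $n$ and $x$.

\emph{Step 2: good steps.} Fix $r\in(0,\frac12)$ with $16C_0^2J^2r\le\nu$. Let
$q_-(\theta)\le q_+(\theta)$ be the lower quantiles of $\fg(\theta,X_{1,1})$ at the
levels $r$ and $1-r$. Both are non-decreasing in $\theta$. Call step $j$ \emph{good} if
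\[
\begin{cases}
g_j\ge q_+(\theta_{j-1})&\text{in the case }\alpha M_{j-1}+q_+(\theta_{j-1})\ge0,\\
g_j\le q_-(\theta_{j-1})&\text{otherwise}.
\end{cases}
\]
Given $\mathcal F_{j-1}$, this has probability at least $r^J$. In a good step the first
case gives $M_j\ge0$ and the second gives $M_j<0$.

We claim that, if the $k\ge0$ steps $j-k+1,\dots,j$ are good, then
\begin{equation}\label{eq:inv}
yM_j\le Y_j^2+C_0\alpha^k|y|
\qquad\text{whenever }0<y\le q_+(\theta_j)\text{ or }q_-(\theta_j)\le y<0 .
\end{equation}
For $k=0$ this follows from $|M_j|\le C_0$. Let $k\ge1$ and $0<y\le q_+(\theta_j)$. We
may assume $M_j>0$. Then step $j$ falls under the first case and
$\theta_j\le\theta_{j-1}$. By monotonicity,
$g_j\ge q_+(\theta_{j-1})\ge q_+(\theta_j)\ge y$. The induction hypothesis and
$\alpha\le\beta$ now give
\[
yM_j=\alpha yM_{j-1}+yg_j\le\alpha Y_{j-1}^2+C_0\alpha^ky+g_j^2\le Y_j^2+C_0\alpha^ky .
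\]
The case $y<0$ is symmetric. This proves \eqref{eq:inv}.

\emph{Step 3: a lower bound for the conditional variance.} Fix $k\in\N$ with
$C_0^2\alpha^k\le1/2$. For $n>k$ let $A_n\in\mathcal F_{n-1}$ be the event that the steps
$n-k,\dots,n-1$ are good. Then $\P(A_n)\ge r^{kJ}$. We have
\[
\theta_n=\theta_{n-1}-\gamma_na_n\varphi_n(g_n),\qquad
\varphi_n(y)=\frac{\alpha M_{n-1}+y}{1+b_n(\beta Y_{n-1}^2+y^2)^{1/2}} .
\]
Let $I_n=[q_-(\theta_{n-1}),q_+(\theta_{n-1})]$. On $A_n$, \eqref{eq:inv} and
$\alpha\le\beta$ give $b_n(\beta Y_{n-1}^2-\alpha M_{n-1}y)\ge-|y|/2$ for $y\in I_n$. By
\eqref{eq:deriv}, we obtain $\varphi_n'\ge c_3:=\frac12(1+2C_0^2)^{-2}$ on
$I_n\setminus\{0\}$.

Given $\mathcal F_{n-1}$, let $g,g'$ be independent copies of $g_n$. Each has variance
at least $\nu/J$ and lies outside $I_n$ with probability at most $2rJ$. Hence on $A_n$
\begin{align*}
\Var\bigl(\varphi_n(g_n)\,\big|\,\mathcal F_{n-1}\bigr)
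&\ge\frac{c_3^2}2\,
\E\bigl[(g-g')^2\mathbf 1_{\{g,g'\in I_n\}}\,\big|\,\mathcal F_{n-1}\bigr]\\
&\ge c_3^2\Bigl(\frac\nu J-8C_0^2rJ\Bigr)\ge\frac{c_3^2\nu}{2J}.
\end{align*}

\emph{Step 4: conclusion.} For $n>k$ and $m<n$, the position $\theta_m$ is
$\mathcal F_{n-1}$-measurable. Therefore
\[
2C_0\,\E[|\theta_n-\theta_m|]\ge\E[(\theta_n-\theta_m)^2]
\ge\E\bigl[\Var(\theta_n\,|\,\mathcal F_{n-1})\bigr]
\ge\gamma_n^2\,r^{kJ}\,\frac{c_3^2\nu}{2J}.
\]
So there are $c>0$ and $n_0$ with $\E[|\theta_n-\theta_m|]\ge2c$ for all $n>m\ge n_0$. By
the triangle inequality, for every random variable $\vartheta$ at most one $n\ge n_0$
satisfies $\E[|\theta_n-\vartheta|]<c$. This proves \eqref{eq:nonacc}.
\end{proof}

\end{document}
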